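# Thresholds in Low-Rank Matrix Estimation with Isotropic Priors: Sharp Inequalities and Extremal Phase Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesieur, Krzakala and Zdeborová describe first order transitions in Bayes-optimal low-rank matrix estimation by three thresholds: dynamical, information-theoretic and algorithmic. We determine how far apart these can be in the symmetric model, for priors of any finite rank whose second-moment matrix is a multiple of the identity. We define the thresholds from the state evolution and the replica free energy, as the signal-to-noise ratios at which a given overlap is exceeded. In units of the spectral threshold, we prove
$$\lambda_{\rm Alg}\le G(\lambda_{\rm IT})\le 1+\lambda_{\rm Dyn},$$
where $G(\lambda)=e^{\lambda/2}$ for $\lambda\le1$ and $G(\lambda)=\lambda e^{1/(2\lambda)}$ for $\lambda\ge1$. For centred priors, the only other constraints are $\lambda_{\rm Dyn}\le\lambda_{\rm IT}\le\lambda_{\rm Alg}$ and $\lambda_{\rm Alg}\ge1$: every nonnegative triple satisfying all these inequalities is a limit of threshold triples of priors of growing rank. The examples are spatially coupled random codes, used as priors.

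## I. Introduction

### A. Problem setting

Let $x_1,\dots,x_N$ be independent samples from a known prior $P$ on $\mathbb R^r$. For $i<j$ one observes $x_i^\top x_j/\sqrt N$ in Gaussian noise of variance $\Delta$, and $N\to\infty$ with $P$ fixed.

We call $P$ *isotropic* if $\mathbb E\,xx^\top=\sigma I$ for some $\sigma>0$. The mean need not vanish. This covers every nonzero rank-one prior with finite second moment, as well as the jointly-sparse and symmetric-community priors of [1]. The spectral threshold is $\Delta_c=\sigma^2$. We rescale to $\sigma=1$ and write
$$\lambda=\Delta_c/\Delta .$$

For a positive semidefinite matrix $S$, let $y=S^{1/2}x+z$ with $x\sim P$ and $z\sim\mathcal N(0,I)$. Let $J(S)$ be twice the mutual information between $x$ and $y$, and put
$$E(S)=\mathbb E\,{\rm Cov}(x\mid y),\qquad F(S)=I-E(S).$$
The state evolution of the approximate message passing algorithm Low-RAMP of [1] is
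$$M^{t+1}=F(\lambda M^t). \tag{1}$$
The replica free energy of [1] equals $\lambda r/4-U_\lambda(\lambda M)/2$, where
$$U_\lambda(S)=J(S)+\frac{|\lambda I-S|^2}{2\lambda}\tag{2}$$
and $|\cdot|$ is the Frobenius norm. We measure the overlap by $Q(M)=|M|/\sqrt r$. We write $\preceq$ for the semidefinite order and $H_+$ for the positive part of a symmetric matrix.

### B. Preliminaries on the three thresholds

Let $m_0(\lambda)=(1-1/\lambda)_+$, the overlap of PCA. Three fixed points of (1) are of interest.

- The **informative** fixed point $M_{\rm Dyn}(\lambda)$ is the limit of (1) started from $I$.
- A **Bayes-optimal** fixed point $M_{\rm IT}(\lambda)$ is any global maximizer of the replica free energy.
- The **uninformative** fixed point $M_{\rm Alg}(\lambda)$ is the limit of (1) started from $m_0(\lambda)I$. For $\lambda>1$ it is also the limit from the initialization $\epsilon I$ of [1].

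Fix a level $q\in[0,1)$. For $\bullet\in\{{\rm Dyn},{\rm IT},{\rm Alg}\}$ define
$$\lambda_\bullet=\inf\{\lambda>0:\ Q(M_\bullet(\lambda))>q\}. \tag{3}$$
The choice of maximizer does not affect $\lambda_{\rm IT}$, by Lemma 2 below.

In a first order transition of the kind studied in [1, Sec. IV C], a scalar order parameter has two stable branches joined by an unstable one. If $q$ is a value on the unstable branch, (3) gives exactly $\Delta_c/\Delta_{\rm Dyn}$, $\Delta_c/\Delta_{\rm IT}$ and $\Delta_c/\Delta_{\rm Alg}$. Definition (3) also applies when there are many fixed points. The interval $(\lambda_{\rm IT},\lambda_{\rm Alg})$ is the hard phase at level $q$.

Our theorems concern (1) and (2), whose operational meaning is known. For all but countably many $\lambda$, the minimum mean-squared error on $x_i^\top x_j$ tends to $r(1-Q(M_{\rm IT})^2)$ [2]; see also [3]. State evolution tracks message passing under the hypotheses of [4, 5]. In rank one, the low-degree lower bounds of [6, 7] support the conjecture that the hard phase is computationally hard. We prove no such hardness statement here.

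### C. Main results and related work

Define
$$G(\lambda)=\begin{cases}e^{\lambda/2},&0\le\lambda\le1,\\ \lambda\,e^{1/(2\lambda)},&\lambda\ge1.\end{cases}$$
This function is continuous and increasing, and $G(\lambda)-\lambda$ decreases strictly from $1$ to $1/2$.

**Theorem 1.** *Let $P$ be an isotropic prior of any finite rank, and let $d,\lambda,\lambda'>0$. For every choice of the maximizer $M_{\rm IT}(\lambda)$:*

*(a) if $G(\lambda)>1+d$, then $M_{\rm IT}(\lambda)\succeq M_{\rm Dyn}(d)$;*

*(b) if $\lambda'>G(\lambda)$, then $M_{\rm Alg}(\lambda')\succeq M_{\rm IT}(\lambda)$.*

*At every level $q$, the thresholds satisfy*
$$\lambda_{\rm Dyn}\le\lambda_{\rm IT}\le\lambda_{\rm Alg}\le G(\lambda_{\rm IT})\le1+\lambda_{\rm Dyn}. \tag{4}$$
*If $P$ is centred, then also $\lambda_{\rm Alg}\ge1$.*

**Theorem 2.** *Suppose that*
$$0<d\le i,\qquad \max(1,i)\le a\le G(i)\le1+d. \tag{5}$$
*There is a sequence of centred, isotropic, finitely supported priors, with ranks tending to infinity, along which*
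$$Q(M_\bullet(\lambda))\longrightarrow\begin{cases}m_0(\lambda),&\lambda<t_\bullet,\\ 1,&\lambda>t_\bullet,\end{cases}\qquad (t_{\rm Dyn},t_{\rm IT},t_{\rm Alg})=(d,i,a).$$
*In particular, $(\lambda_{\rm Dyn},\lambda_{\rm IT},\lambda_{\rm Alg})\to(d,i,a)$ at every level $q\in(1-1/a,1)$.*

The consequences are as follows. Optimality always refers to the class of all ranks and all levels.

- **The set of possible thresholds.** For centred isotropic priors, the closure of the set of triples is the closure of the region (5). At $\lambda_{\rm IT}=i$, the other two thresholds range independently over
$$\lambda_{\rm Dyn}\in[G(i)-1,\ i],\qquad \lambda_{\rm Alg}\in[\max(1,i),\ G(i)].$$
The thresholds are computed for particular priors in [1]. The typology is refined in [8], using expansions around the uniform fixed point. We know of no earlier sharp relation among the three thresholds that holds for all isotropic priors.

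- **The factor two.** In the small-density limit of the Bernoulli and Rademacher–Bernoulli priors, and for many communities, [1, Secs. V B–C] finds $\Delta_{\rm Dyn}/\Delta_{\rm IT}\to2$. Rigorous results on $\Delta_{\rm IT}$ in such limits appear in [9, 10]. By (4), this ratio is the largest possible. Section III A shows that this particular bound does not need isotropy.

- **Metastability forces detectability.** If $\lambda_{\rm Dyn}<\sqrt e-1\approx0.649$, then $\lambda_{\rm IT}<1$, so the level $q$ can be reached below the spectral threshold. In all cases $\lambda_{\rm IT}-\lambda_{\rm Dyn}<1/2$. Both constants are optimal.

- **The width of the hard phase.** Comparison with a linear estimator gives the elementary bound $\lambda_{\rm Alg}\le1+\lambda_{\rm IT}$. The optimal bound is $G(\lambda_{\rm IT})$. Thus any overlap attainable below the spectral threshold is reached by the state evolution of Low-RAMP once $\lambda>\sqrt e$. If $\lambda_{\rm IT}\ge1$, the hard phase has width at most $\sqrt e-1$, and its largest possible width tends to $1/2$ as $\lambda_{\rm IT}\to\infty$.

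Theorem 1 is an area argument in the spirit of the Maxwell construction [1, 11]. It uses the linear-estimation bound behind the single-crossing property of the MMSE [12]. For diagonal order parameters one could compare fixed points through their coordinatewise maximum and minimum, following Topkis [13]. The semidefinite order is not a lattice, and the main difficulty, in part (b), is to find a substitute for the minimum.

Theorem 2 draws on two known ideas. One is the piecewise Gaussian MMSE of random and superposition codes [14, 15]. The other is spatial coupling with a seed [16, 17], which has also been used for superposed codewords [18]. In matrix estimation, [3] couples the observations. Here the observations stay homogeneous and the coupling is inside the prior, with one seed for each phase.

## II. State evolution and free energy

We use the following standard facts about the Gaussian channel [19, 20]. The function $J$ is concave and continuously differentiable on the semidefinite cone, and $\nabla J=E$. The observation at $S+T$ is equivalent to two independent observations at $S$ and at $T$. Hence $E$ is nonincreasing and $F$ is nondecreasing. Comparison with the best linear estimator gives
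$$E(S)\preceq(I+S)^{-1},\qquad F(S)\succeq S(I+S)^{-1}. \tag{6}$$

It follows that the iteration defining $M_{\rm Alg}$ is nondecreasing and the one defining $M_{\rm Dyn}$ is nonincreasing. Both limits are fixed points, and both are nondecreasing in $\lambda$. Every fixed point $M\succeq m_0I$ lies between them. For a centred prior $F(0)=0$, so $M_{\rm Alg}(\lambda)=0$ when $\lambda\le1$.

**Lemma 1.** *Let $S\succeq0$, and let $T={\rm diag}(t_j)\succeq0$ in some orthonormal basis. Then $t_jE(S+T)_{jj}<1$, and*
$$-\sum_j\log\big(1-t_jE(S+T)_{jj}\big)\ \le\ J(S+T)-J(S)\ \le\ \sum_j\log\big(1+t_jE(S)_{jj}\big).$$

*Proof.* First take $T=tvv^\top$ with $|v|=1$, and set $h(s)=v^\top E(S+svv^\top)v$. Passing from $s$ to $s'>s$ adds an observation of $v^\top x$ at signal-to-noise ratio $s'-s$. Estimating the residual linearly from this observation gives
$$h(s')\le \frac{h(s)}{1+(s'-s)h(s)}.$$
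Therefore $th(t)<1$, and for $0\le s\le t$,
$$\frac{h(t)}{1-(t-s)h(t)}\le h(s)\le\frac{h(0)}{1+sh(0)}.$$
Integrating over $s$ proves the claim for this $T$. For general $T$, add one coordinate at a time and use the monotonicity of $E$. ∎

**Lemma 2.** *The function $U_\lambda$ attains its minimum on the semidefinite cone. Every minimizer $A$ satisfies*
$$A=\lambda F(A),\qquad(\lambda-1)_+I\preceq A\preceq\lambda I .$$
*The function $u(\lambda)=r^{-1}\min U_\lambda$ is concave and satisfies $0\le u\le\lambda/2$. For every minimizer $A$, the number $(1-Q(A/\lambda)^2)/2$ is a supergradient of $u$ at $\lambda$.*

*Proof.* The minimum exists because $J\ge0$. By concavity,
$$U_\lambda(S)\le J(A)+{\rm Tr}\,E(A)(S-A)+\frac{|\lambda I-S|^2}{2\lambda},$$
with equality at $S=A$. The right side has the unique minimizer $\lambda F(A)\succeq0$. Hence $A=\lambda F(A)\preceq\lambda I$.

Let $Av=sv$ with $|v|=1$. By (6),
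$$\frac{d}{dt}U_\lambda(A+tvv^\top)\le(s+t)\Big(\frac1\lambda-\frac1{1+s+t}\Big).$$
This is negative when $0<s+t<\lambda-1$, so $s\ge\lambda-1$.

Finally, $ru(\lambda)$ is the minimum over $M\succeq0$ of $J(\lambda M)+\lambda|I-M|^2/2$. Each of these functions is concave in $\lambda$. At a fixed point $M$, its derivative in $\lambda$ is $(r-|M|^2)/2$. The choice $M=0$ gives $u\le\lambda/2$. ∎

Lemma 2 shows that $M_{\rm Alg}\preceq M_{\rm IT}\preceq M_{\rm Dyn}$ and that $Q(M_{\rm IT}(\lambda))$ is nondecreasing. Since $Q$ is monotone on the semidefinite cone, the first two inequalities of (4) follow. The last two follow from parts (b) and (a) of Theorem 1 by taking infima. It remains to prove those two parts.

## III. General results about the thresholds

In this section $A=\lambda M_{\rm IT}(\lambda)$ is a minimizer of $U_\lambda$. Since $\lambda I-A=\lambda E(A)$, whenever $A+V\succeq0$ we have
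$$0\le U_\lambda(A+V)-U_\lambda(A)=J(A+V)-J(A)-{\rm Tr}\,E(A)V+\frac{|V|^2}{2\lambda}. \tag{7}$$

### A. From the informative to the Bayes-optimal fixed point

We prove Theorem 1(a). Let $B=dM_{\rm Dyn}(d)$, so that $B=dF(B)$. The hypothesis implies $\lambda>d$. It suffices to prove $A\succeq B$ and then apply $F$.

Suppose that $T=(B-A)_+\ne0$, and work in an eigenbasis of $B-A$. For an index $j$ with $t=T_{jj}>0$, put
$$\alpha=E(A)_{jj},\qquad\beta=E(B)_{jj},\qquad\delta=\alpha-\beta.$$
The two fixed point equations give
$$t=d(1-\beta)-\lambda(1-\alpha)=d\delta-(\lambda-d)(1-\alpha). \tag{8}$$
Thus $0<\delta\le\alpha$ and $t\le\lambda\delta$. Let $V$ be diagonal, with entry $\lambda\delta$ at each such index and $0$ elsewhere.

Apply the upper bound of Lemma 1 from $A$ to $A+T$, and then from $A+T$ to $A+V$. In the second step $E(A+T)\preceq E(B)$, because $A+T\succeq B$. The right side of (7) is therefore at most the sum over these indices of
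$$\log(1+\alpha t)+\beta(\lambda\delta-t)-\alpha\lambda\delta+\frac{\lambda\delta^2}2
=\delta t-\big[\alpha t-\log(1+\alpha t)\big]-\frac{\lambda\delta^2}2. \tag{9}$$
We show that each term is negative.

Put $z=\alpha^2t/\delta\ge\alpha t$. The function $(s-\log(1+s))/s^2=\int_0^1\frac{v\,dv}{1+sv}$ is decreasing. So the bracket in (9) is at least $(\delta/\alpha)^2(z-\log(1+z))$, and (9) is at most
$$(\delta/\alpha)^2\big[\log(1+z)-\lambda\alpha^2/2\big].$$
By (8) and $\delta\le\alpha$, we have $z\le\lambda\alpha^2-(\lambda-d)\alpha$. It is thus enough to prove
$$\eta(\alpha):=\frac{1+\lambda\alpha^2-e^{\lambda\alpha^2/2}}{\alpha}<\lambda-d .$$
Lemma 2 gives $\alpha\le\alpha_0:=\min(1,1/\lambda)$. On $(0,\alpha_0]$,
$$\eta'(\alpha)=\frac{(1-\lambda\alpha^2)(e^{\lambda\alpha^2/2}-1)}{\alpha^2}\ge0.$$
Hence $\eta(\alpha)\le\eta(\alpha_0)=1+\lambda-G(\lambda)<\lambda-d$. This contradicts (7). ∎

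*Remark.* For a prior with an arbitrary finite second-moment matrix $\Sigma$, put $\lambda=1/\Delta$ and $F=\Sigma-E$, and replace $\lambda I$ by $\lambda\Sigma$ in (2). Minimizers are still fixed points, and the same argument gives $0<t\le d\delta$. Then (9) is at most $(d-\lambda/2)\delta^2$. So every fixed point at $d$ is dominated by $M_{\rm IT}(\lambda)$ when $\lambda>2d$, and $\Delta_{\rm Dyn}\le2\Delta_{\rm IT}$ without isotropy.

### B. From the Bayes-optimal to the uninformative fixed point

We prove Theorem 1(b). Now let $B=\lambda'M_{\rm Alg}(\lambda')$, so that
$$B=\lambda'F(B),\qquad B\succeq(\lambda'-1)I.$$
It suffices to prove $A\preceq B$.

The mirror image of the previous argument would lower $A$ to $A-(A-B)_+$, but this matrix need not be positive semidefinite. We construct a common lower bound of $A$ and $B$ by a fixed point argument instead. The next lemma, an instance of the operator Jensen inequality [21], keeps the construction inside the cone.

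**Lemma 3.** *If $0\preceq C\preceq I$ and $-C/2\preceq H\preceq C$, then $(H-sI)_+\preceq(1-s)C$ for $1/3\le s<1$.*

*Proof.* Write $H=C^{1/2}RC^{1/2}$ with $-I/2\preceq R\preceq I$. Since $2h^2\le1+h$ on $[-1/2,1]$,
$$\begin{pmatrix}I&\sqrt2R\\ \sqrt2R&I+R\end{pmatrix}\succeq0.$$
Conjugate by ${\rm diag}(C^{1/2},C^{1/2})$, and then increase the lower right block from $C+H$ to $I+H$. The Schur complement gives $2H^2(I+H)^{-1}\preceq C$.

On $[-1/2,1]$, the function $2h^2/(1+h)$ is nonnegative and convex, and its tangent at $h=1$ is $(3h-1)/2$. It therefore dominates $(h-s)_+/(1-s)$. ∎

**1. Constants.** Put $g=G(\lambda)$, $\ell=\min(1,\lambda)$ and $c=\ell^2/(2\lambda)\in(0,1/2]$. Then $g=\max(1,\lambda)e^c$. Define
$$\mu=g(1-e^{-c})=\ell\,\frac{e^c-1}{2c},\qquad b=\lambda+1-g=\ell-\mu,\qquad\kappa=(1-\mu)(g-1),$$
$$\omega=\frac{b+\kappa}\lambda=1-\frac{\mu(g-1)}\lambda,\qquad 1+\nu=\frac{\mu g}\lambda=\frac{e^c(e^c-1)}{2c}.$$
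These satisfy
$$\ell/2<\mu<2\ell/3,\qquad\kappa\ge b/2,\qquad1+\nu\le e^{c/4},\qquad\nu\le\omega/2. \tag{10}$$
Indeed:

- The function $(e^c-1)/(2c)$ increases from $1/2$ to $\sqrt e-1<2/3$.
- We have $1-\mu\ge1-\mu/\ell=b/\ell$ and $g-1\ge\mu>\ell/2$.
- The function $e^{3c/4}(e^c-1)/(2c)$ is increasing and is below $0.95$ at $c=1/2$.
- We have $\omega\ge3b/(2\lambda)\ge\ell/(2\lambda)\ge c$, while $\nu\le e^{c/4}-1\le c/2$.

**2. A common lower bound.** Let $S_0=(g-1)A/\lambda$. Then $S_0\preceq A$ and $S_0\preceq(g-1)I\preceq B$. Hence the compact convex set
$$\mathcal K=\{S:\ S_0\preceq S\preceq A,\ S\preceq B\}$$
is nonempty. For $S\in\mathcal K$, monotonicity and (6) give
$$\frac{g-1}{g}A\preceq\lambda F(S)\preceq A,\qquad gF(S)\preceq B. \tag{11}$$
Let $\kappa'=(1-\mu)(\lambda'-1)>\kappa$, and define
$$K(S)=A-\mu gF(S),\qquad X(S)=(K(S)-\kappa'I)_+ .$$
By (11), $-\nu A\preceq K(S)\preceq\omega A$. By (10), Lemma 3 applies with $C=A/\lambda$, $H=K(S)/(b+\kappa)$ and $s=\kappa/(b+\kappa)$. It gives
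$$0\preceq X(S)\preceq(K(S)-\kappa I)_+\preceq\frac b\lambda A. \tag{12}$$
Thus $S_0\preceq A-X(S)\preceq A$. Moreover,
$$A-X(S)\preceq A-K(S)+\kappa'I=\mu gF(S)+\kappa'I\preceq\mu B+(1-\mu)B=B.$$

So the continuous map $S\mapsto A-X(S)$ sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $S=A-X$, where $X=X(S)$. If $X=0$, then $A=S\preceq B$, as required. Assume from now on that $X\ne0$.

**3. A competitor for $A$.** Take $V=-(\ell/b)X$. By (12), $A+V\succeq0$. Also $A+V=S-(\mu/b)X$.

Work in an eigenbasis of $K=K(S)$. For an index $j$ with $X_{jj}>0$, write
$$X_{jj}=\theta b,\qquad\alpha=E(S)_{jj},\qquad\beta=E(A)_{jj}.$$
Here $0<\theta\le1$ by (12). The lower bound of Lemma 1 gives, with sums over these indices,
$$J(A)-J(S)\ge\sum\beta\theta b,\qquad J(S)-J(A+V)\ge-\sum\log(1-\alpha\theta\mu).$$
The right side of (7) is therefore at most
$$\sum\big[\log(1-\alpha\theta\mu)+\beta\theta\mu+c\theta^2\big].$$
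Apply $\log z\le z-1$ to $z=e^{c\theta^2}(1-\alpha\theta\mu)$. This shows that a summand is negative as soon as
$$g\big(\alpha-\beta e^{-c\theta^2}\big)>p(\theta):=\frac{1-e^{-c\theta^2}}{\theta(1-e^{-c})}. \tag{13}$$

**4. Proof of (13).** By the definition of $X$,
$$K_{jj}=\lambda(1-\beta)-\mu g(1-\alpha)=\theta b+\kappa'>\theta b+\kappa. \tag{14}$$

Suppose first that $\theta\ge1/2$ or $\nu\le0$. Then $e^{-c\theta^2}\le1/(1+\nu)$ by (10). Rearranging (14) gives
$$g\big(\alpha-\beta e^{-c\theta^2}\big)\ge g\Big(\alpha-\frac\beta{1+\nu}\Big)>1-(1-\theta)\frac b\mu .$$
The last expression is the tangent to $p$ at $1$, because $p(1)=1$ and $p'(1)=2c/(e^c-1)-1=b/\mu$. With $z=c\theta^2\le1/2$, the second derivative $p''(\theta)$ has the sign of $e^z-1-z-2z^2$, which is negative. So $p$ lies below its tangent, and (13) holds.

Suppose next that $\theta<1/2$ and $\nu>0$. Using (11), $K\preceq\omega A$ and the identity $\omega+\nu(g-1)/g=1/g$, we get
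$$A-\lambda F(S)=K+\nu\lambda F(S)\succeq K+\frac{\nu(g-1)}{g\omega}K=\frac K{g\omega}.$$
The $j$th diagonal entry of the left side is $\lambda(\alpha-\beta)$. By (14) and (10),
$$g\big(\alpha-\beta e^{-c\theta^2}\big)\ge g(\alpha-\beta)>\frac{\theta b+\kappa}{b+\kappa}\ge\frac{1+2\theta}3\ge\frac{4\theta}3.$$
Since $p(\theta)\le\theta c/(1-e^{-c})<4\theta/3$, (13) holds again.

Every summand in step 3 is thus negative, which contradicts (7). This completes the proof of Theorem 1. ∎

## IV. Phase diagrams of coupled-code priors

We now prove Theorem 2. Fix $(d,i,a)$ satisfying (5).

### A. The prior

Let $w$ be a large integer and $L=w^4$. Indices lie on the ring $\mathbb Z/L\mathbb Z$. Divide $1,\dots,L$ into three consecutive intervals, and give each index $k$ a rate $\rho_k$:

| interval | indices | $\rho_k$ |
|---|---|---|
| easy seed $\mathcal E$ | the first $w^3$ | $\log a$ |
| bulk $\mathcal B$ | the middle $L-2w^3$ | $\log G(i)$ |
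| hard seed $\mathcal H$ | the last $w^3$ | $\log(1+d)$ |

By (5), $0\le\log a\le\log G(i)\le\log(1+d)$.

The vector $x$ consists of $L$ blocks of dimension $n$, so $r=nL$. Draw independent messages $W_k$, uniform on $\lceil e^{n\rho_k/2}\rceil$ values, and set
$$x^{(j)}=\frac1{\sqrt w}\sum_{k=j-w+1}^{j}c_{jk}(W_k)\in\mathbb R^n. \tag{15}$$
The codewords $c_{jk}(\cdot)$ are fixed, typical standard Gaussian vectors. We call $\{j-w+1,\dots,j\}$ the *window* of block $j$.

For a set $D$ of indices, thought of as the decoded messages, let $v_j(D)$ be the fraction of the window of $j$ that lies outside $D$. Note that $\sum_jv_j(D)=L-|D|$. For $s\in[0,\infty)^L$, define
$$\mathcal J(s,D)=\sum_{k\in D}\rho_k+\sum_j\log\big(1+v_j(D)s_j\big),\qquad\mathcal J(s)=\min_D\mathcal J(s,D).$$

**Lemma 4.** *Fix $w$. Along a sequence $n\to\infty$, there are centred, finitely supported priors on $\mathbb R^{nL}$, with second-moment matrix $I$, that have the following properties.*

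*(i) If $S={\rm diag}(s_jI_n)$, then $E(S)$ has the form ${\rm diag}(\varepsilon_j(s)I_n)$, and $J(S)/n\to\mathcal J(s)$ locally uniformly on $[0,\infty)^L$.*

*(ii) $\sup_S J(S)\le n\sum_k\rho_k+o(n)$.*

*(iii) The priors for $(d,i,a)$ and $(i,i,a)$ can be chosen together so that, for each $\lambda$, their functions $J$ differ by at most $\lambda nw^3+o(n)$ on $\{0\preceq S\preceq\lambda I\}$.*

These priors are symmetrized and normalized versions of (15). The proof is in Appendix A. Below we let $n\to\infty$ first and $w\to\infty$ afterwards.

### B. State evolution for large blocks

The function $D\mapsto\mathcal J(s,D)$ is submodular, since each logarithm is a concave function of the number of elements of $D$ in a window. Its minimizers are therefore closed under unions and intersections. Let $D_-$ be the smallest minimizer and $D_+$ the largest.

We have $\varepsilon_j=n^{-1}\partial J/\partial s_j$, and $J$ is concave. So the one-sided derivatives of $\mathcal J$ bound the limit points of $\varepsilon_j$. If $s^{(n)}\to s$, then
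$$\liminf_n\varepsilon_j(s^{(n)})\ge\frac{v_j(D_+)}{1+v_j(D_+)s_j},\qquad
\limsup_n\varepsilon_j(s^{(n)})\le\frac{v_j(D_-)}{1+v_j(D_-)s_j}, \tag{16}$$
where the second bound requires $s_j>0$.

By Lemma 4(i), both $\lambda M_{\rm Alg}$ and $\lambda M_{\rm Dyn}$ have the form ${\rm diag}(s_jI_n)$, with $s_j=\lambda(1-\varepsilon_j(s))$.

For $v\in[0,1]$, let $\xi(v)$ be the largest solution of
$$s=T_v(s):=\lambda\Big(1-\frac v{1+vs}\Big).$$
The function $\xi$ is continuous and nonincreasing, and it is smooth on $[0,1)$. Its end values are $\xi(0)=\lambda$ and $\xi(1)=(\lambda-1)_+$. Concavity of $T_v$ gives, for $s\ge0$,
$$s\le T_v(s)\ \Rightarrow\ s\le\xi(v),\qquad s>0\text{ and }s\ge T_v(s)\ \Rightarrow\ s\ge\xi(v). \tag{17}$$

The nonincreasing function $\psi(v)=\xi(v)/(1+v\xi(v))$ is the derivative of
$$\log(1+v\xi(v))+\frac{(\lambda-\xi(v))^2}{2\lambda},$$
because the terms containing $\xi'$ cancel. Therefore
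$$\int_0^1\psi(v)\,dv=\log G(\lambda). \tag{18}$$
This identity decides in which direction a boundary between decoded and undecoded messages moves.

### C. The uninformative fixed point

**The case $\lambda<a$.** If $\lambda\le1$, then $M_{\rm Alg}=0$. Otherwise take all $s_j$ equal to a number $s\in(\lambda-1,a-1)$. Since $\log(1+vs)\ge v\log(1+s)$,
$$\mathcal J(s,D)\ge\sum_{k\in D}\rho_k+(L-|D|)\log(1+s), \tag{19}$$
with equality when $D$ is empty or is the whole ring. All rates exceed $\log(1+s)$, so $D=\emptyset$ is the only minimizer.

By (16), $\lambda(1-\varepsilon_j)\to\lambda s/(1+s)<s$. For large $n$ we thus have $\lambda F(sI)\preceq sI$, and hence $\lambda M_{\rm Alg}\preceq sI$. Letting $s\downarrow\lambda-1$ gives $Q(M_{\rm Alg})\to m_0(\lambda)$.

**The case $\lambda>a$.** Let $s$ be a limit point of the block entries of $\lambda M_{\rm Alg}$, so that $s_j\ge\lambda-1>0$. Put $D=D_-$ and $v_j=v_j(D)$. By (16) and (17), $s_j\ge\xi(v_j)$.

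We first show that most of the easy seed is decoded. Let $z=|\mathcal E\setminus D|$. Adding $\mathcal E$ to $D$ raises the sum of rates by $z\log a$. For each block whose window lies in $\mathcal E$, it lowers the logarithm by $\log(1+v_js_j)\ge v_j\log\lambda$. The $v_j$ of these blocks sum to at least $z-2w$. Since $D$ is a minimizer,
$$(z-2w)\log\lambda\le z\log a .$$
Thus $z=O(w)$. As $|\mathcal E|=w^3$, for large $w$ the set $D$ contains $w$ consecutive elements of $\mathcal E$.

Next we show that decoding spreads through the bulk. If $\mathcal B\not\subseteq D$, let $k\in\mathcal E\cup\mathcal B$ be the first index outside $D$ to the right of this run. The $w$ indices before $k$ lie in $D$, so $v_{k+t-1}\le t/w$ for $1\le t\le w$. Adding $k$ to $D$ lowers the logarithm of block $j=k+t-1$ by at least
$$\frac1w\,\frac{s_j}{1+v_js_j}\ge\frac{\psi(v_j)}w\ge\frac{\psi(t/w)}w .$$
By (18), these lower bounds sum to $\log G(\lambda)+o(1)$ as $w\to\infty$. Since $\lambda>a\ge i$, the sum exceeds $\log G(i)\ge\rho_k$ for large $w$. This contradicts the choice of $D$.

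Hence $\mathcal B\subseteq D$. For all but $O(w^3)$ of the $w^4$ blocks, $v_j=0$ and $s_j=\lambda$. Thus $Q(M_{\rm Alg})\to1$.

### D. The informative fixed point

**The case $\lambda>d$.** Take all $s_j$ equal to a number $s\in(d,\lambda)$. All rates are below $\log(1+s)$, so by (19) the only minimizer is the whole ring. By (16), $\varepsilon_j\to0$. For large $n$ we have $\lambda F(sI)\succeq sI$, and hence $\lambda M_{\rm Dyn}\succeq sI$. Letting $s\uparrow\lambda$ gives $Q(M_{\rm Dyn})\to1$.

**The case $\lambda<d$.** Let $s$ be a limit point of the block entries of $\lambda M_{\rm Dyn}$. Put $D=D_+$ and $v_j=v_j(D)$. By (16) and (17), $s_j\le\xi(v_j)\le\lambda$.

Let $z=|\mathcal H\cap D|$. Removing $\mathcal H$ from $D$ lowers the sum of rates by $z\log(1+d)$. For each block whose window lies in $\mathcal H$, it raises the logarithm by at most $(1-v_j)\log(1+\lambda)$, and these numbers $1-v_j$ sum to at most $z$. At most $2w$ other logarithms change, each by at most $\log(1+\lambda)$. Hence
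$$z\log(1+d)\le(z+2w)\log(1+\lambda).$$
Again $z=O(w)$. For large $w$, the set $\mathcal H$ therefore contains $w$ consecutive indices outside $D$.

If $D$ meets $\mathcal B$, let $k\in\mathcal B\cup\mathcal H$ be the first element of $D$ to the left of this run. Then $v_{k+t}\ge t/w$ for $0\le t<w$. Removing $k$ from $D$ raises the logarithm of block $j=k+t$ by at most
$$\frac1w\,\frac{s_j}{1+v_js_j}\le\frac{\psi(v_j)}w\le\frac{\psi(t/w)}w .$$
These upper bounds sum to $\log G(\lambda)+o(1)$. Since $\lambda<d\le i$, the sum is below $\log G(i)\le\rho_k$ for large $w$. This is again a contradiction.

Hence $v_j=1$ and $s_j\le(\lambda-1)_+$ for all but $O(w^3)$ blocks. Together with $M_{\rm Dyn}\succeq m_0I$, this gives $Q(M_{\rm Dyn})\to m_0(\lambda)$.

### E. The Bayes-optimal fixed point

A global maximizer need not be block diagonal. We locate it by comparison with the prior built for $(i,i,a)$, a triple that also satisfies (5). Quantities belonging to that prior carry a tilde.

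Choose $n=n(w)$ growing fast enough that the limits of Sections IV C and IV D hold for both priors at every rational $\lambda$ off the thresholds. We also require the $o(n)$ terms of Lemma 4 to be $o(r)$. Monotonicity in $\lambda$ extends the limits to all $\lambda$ off the thresholds.

For $\lambda<i$, we have $m_0I\preceq\widetilde M_{\rm IT}\preceq\widetilde M_{\rm Dyn}$, so $Q(\widetilde M_{\rm IT})\to m_0(\lambda)$. Lemma 2 and dominated convergence give, for $\lambda\le i$,
$$\tilde u(\lambda)\longrightarrow\int_0^\lambda\frac{1-m_0(t)^2}2\,dt=\log G(\lambda).$$
All minimizers lie in $\{0\preceq S\preceq\lambda I\}$, so Lemma 4(iii) gives $|u(\lambda)-\tilde u(\lambda)|\le\lambda/w+o(1)$. Hence $u(\lambda)\to\log G(\lambda)$ for $\lambda\le i$.

For $\lambda>i$, Lemma 2 and Lemma 4(ii) give
$$u(i)\le u(\lambda)\le J(\lambda I)/r\le\log G(i)+o(1).$$

Thus $u(\lambda)\to\log G(\min(\lambda,i))$ for all $\lambda>0$. Supergradients of convergent concave functions converge wherever the limit is differentiable. By Lemma 2, every choice of maximizer satisfies $Q(M_{\rm IT}(\lambda))\to m_0(\lambda)$ for $\lambda<i$, and $Q(M_{\rm IT}(\lambda))\to1$ for $\lambda>i$.

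All three overlaps are nondecreasing in $\lambda$, and $m_0(\lambda)\le1-1/a$ for $\lambda\le a$. The thresholds therefore converge at every level $q\in(1-1/a,1)$. This proves Theorem 2. ∎

## V. Discussion and perspective

The three terms of $\lambda_{\rm Alg}\le G(\lambda_{\rm IT})\le1+\lambda_{\rm Dyn}$ correspond to three ways of decoding a code of rate $\rho/2$. For $\lambda>1$, it can be decoded starting from the PCA overlap when $\rho<\log\lambda$. The decoded state has the larger free energy when $\rho<\log G(\lambda)$. That state is locally stable when $\rho<\log(1+\lambda)$. Theorem 1 says that no isotropic prior separates the thresholds more than such a code does.

Theorem 2 shows that the two sides of the hysteresis loop can be tuned independently. For $i\ge1$, the triple $(G(i)-1,i,i)$ has the longest possible metastable range and a vanishing hard phase. The triple $(i,i,G(i))$ has the widest possible hard phase and a vanishing metastable range.

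The converse has two limitations. First, it needs growing rank, and we have not determined the possible triples at a fixed rank. Second, the seeds can have transitions of their own, which involve a vanishing fraction of the coordinates and are invisible at the levels $q$ of Theorem 2. We do not claim that each prior in the sequence has only two stable fixed points. The corresponding regions for anisotropic priors and for the bipartite model also remain open.

## Appendix A: Mutual information of the coupled code

We prove Lemma 4. Throughout, $w$ is fixed and $n$ is a power of two.

**Random codewords.** Take all $c_{jk}(\cdot)$ independent with law $\mathcal N(0,I_n)$. Let $J_0$ be the function $J$ of the prior (15) given the codewords, and fix $S={\rm diag}(s_jI_n)$.

Let $\hat v_j(D)$ be the squared norm of the part of $x^{(j)}$ contributed by indices outside $D$, averaged over the messages and divided by $n$. It is an average of variables distributed as $v_j(D)\chi^2_n/n$, so it converges to $v_j(D)$ in $L^2$. The chain rule and the maximum-entropy property of the Gaussian give, for each $D$,
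$$\frac{J_0(S)}n\le\sum_{k\in D}\rho_k+\sum_j\log\big(1+\hat v_j(D)s_j\big)+O(1/n). \tag{A1}$$

For the lower bound, let $f$ be the density of $y$ given the codewords. It is an average of Gaussian densities indexed by message tuples $W'$. Condition on $W$, on the transmitted codewords and on the noise. The tuples $W'$ that agree with $W$ exactly on $D$ make up a fraction at most $\exp(-\frac n2\sum_{k\in D}\rho_k)$ of all tuples.

For each such tuple, the conditional expectation of its density at $y$ is $f_D(y-y_D)$. Here $y_D$ is the noiseless contribution of the messages in $D$, and $f_D$ is the centred Gaussian density with variance $1+v_j(D)s_j$ in block $j$. By Jensen's inequality,
$$-2\,\mathbb E\log f(y)\ge-2\,\mathbb E\log\sum_D e^{-\frac n2\sum_{k\in D}\rho_k}f_D(y-y_D).$$
The vector $y-y_D$ has density $f_D$. Therefore, with an error of order $\sqrt n$ in $L^2$,
$$-2\log f_D(y-y_D)=nL\log(2\pi e)+n\sum_j\log(1+v_j(D)s_j)+O(\sqrt n).$$
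The number of sets $D$ does not depend on $n$. Subtracting twice the entropy of the noise gives
$$\mathbb EJ_0(S)\ge n\mathcal J(s)-O(\sqrt n).$$

Together with (A1), this proves $J_0(S)/n\to\mathcal J(s)$ in $L^1$. We can thus fix codewords, along a subsequence, so that this limit holds for all rational $s$ and $\hat v_j(D)\to v_j(D)$ for all $j$ and $D$. Since $\nabla J_0$ is positive semidefinite with trace at most $\mathbb E|x|^2=O(n)$,
$$|J_0(S)-J_0(S')|\le O(n)\,\|S-S'\|_{\rm op}. \tag{A2}$$
The convergence is therefore locally uniform. Also, $J_0$ is at most twice the entropy of the messages, which gives the bound in (ii) for $J_0$.

**The two priors.** Make this choice simultaneously for $(d,i,a)$ and $(i,i,a)$, with the same codewords for all $k\notin\mathcal H$. In either model, $x$ is the sum of a common vector $x^\circ$ and an independent vector $x^{\mathcal H}$, with $\mathbb E|x^{\mathcal H}|^2=nw^3+o(n)$. Let $J^\circ$ be the function $J$ of $x^\circ$. For every $0\preceq S\preceq\lambda I$, the chain rule and independence give
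$$J^\circ(S)\le J_0(S)\le J^\circ(S)+\lambda\,\mathbb E|x^{\mathcal H}|^2 .$$
This is the bound in (iii) for $J_0$.

**Symmetrization and normalization.** Let $\Gamma$ be the group of signed tensor products of $\log_2n$ matrices from
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
It consists of $2n^2$ orthogonal matrices and contains $-I_n$. It spans all $n\times n$ matrices, so only scalars commute with it.

Replace $x$ by $\gamma x$, where $\gamma$ is uniform on $\Gamma^L$, independent of $x$, and acts block by block. The new prior is centred. Its second-moment matrix is block diagonal with scalar blocks, and so is $E(S)$ whenever $S$ is. Conditioning on $\gamma$ shows that its function $J$ exceeds $\mathbb E_\gamma J_0(\gamma^\top S\gamma)$ by an amount between $0$ and $2L\log|\Gamma|=o(n)$.

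Finally, divide block $j$ by $\hat v_j(\emptyset)^{1/2}=1+o(1)$. The second-moment matrix becomes exactly $I$. By the argument for (A2), $J$ changes by $o(n)$ on each set $\{0\preceq S\preceq\lambda I\}$. The entropy of the prior is at most $\frac n2\sum_k\rho_k+o(n)$. Properties (i)–(iii) follow. ∎
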